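\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\CoeffMat}{CoeffMat}

\begin{document}

\title{Sparse Low Rank Coding Matrices\\ Need Not Have Sparse Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-way sparse coding describes a data matrix by a left dictionary, a right dictionary and a matrix of coefficients. A recent model of Ma, Magner, McNeil and Bogdanov makes this matrix sparse and of low rank by writing it as a product $YW$ of two thin sparse factors. We ask whether every sparse low rank matrix has such factors, and show that the answer is no. There are matrices of rank $k$ with $s=O(k^{4/3})$ nonzero entries for which every factorization of inner dimension $k$ has $\Omega(s^{5/4})$ nonzero entries. More generally, inner dimension $r<2k$ can multiply the number of coefficients by $\Omega((k/(r-k+1))^{1/3})$. These bounds hold almost surely for every pair of dictionaries chosen independently of the sample, however overcomplete, so dictionary learning cannot remove them. For the $L_1$ version of the question we find the exact order: over matrices $Z$ of rank $k$, the worst-case ratio of the least $\|Y\|_1\|W\|_1$ to $\|Z\|_1$ is $\Theta(k^{3/2})$ for every inner dimension $r\ge 3k/2$.
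\end{abstract}

\section{Introduction}

Sparse coding compresses a signal by expressing it through a few atoms of a dictionary, which may be fixed in advance or learned from examples~\cite{ksvd}. For matrix data it is natural to use one dictionary per mode and write $X=LZR^T$ with a sparse coding matrix $Z$~\cite{sedil,cmod}. The size of the representation is then the number of nonzero entries of $Z$.

Building on~\cite{tgsd}, Ma, Magner, McNeil and Bogdanov~\cite{aodl} learn $L$ and $R$ for coding matrices that also have low rank. They impose both properties by setting $Z=YW$, limiting the inner dimension of the product, and requiring $Y$ and $W$ to be sparse. Their theory bounds the $L_1$ norms of the factors. Their experiments count the nonzero entries of the factors and report savings of up to $90\%$. They observe that an $L_1$ bound on the factors gives one on the product, and they caution that the savings can vanish on data that is not of low rank.

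We study the converse direction. Suppose that the data is as favorable as one could ask, so that every sample has an exact code that is both sparse and of low rank. \emph{Does it then have a code with thin sparse factors?} There are reasons to expect so. The column space of a sparse matrix has a sparse basis, and so does its row space. A sparse invertible matrix is the product of itself and the identity. However, choosing the basis $Y$ of the column space determines $W$, so the two bases cannot be chosen separately.

We show that this coupling has a polynomial cost. The hard instances are easy to describe. Take a random $n\times n$ matrix with about $d$ nonzero entries per row, and overwrite a $c\times c$ corner so that the rank drops by $c$. This adds at most $c^2$ entries to the matrix, but we prove that it forces $\Omega(n\min\{c,d^2\})$ entries into any rank factorization. For $d=n^{1/3}$ and $c=n^{2/3}$, the matrix has $O(n^{4/3})$ nonzero entries and its factors need $\Omega(n^{5/3})$.

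The paper makes the following contributions.

\noindent{\bf $\bullet$ Separation:} We give what is, as far as we know, the first polynomial gap between the sparsity of a matrix and that of its sparsest rank factorization. The bound is tight up to a constant on our instances.

\noindent{\bf $\bullet$ Robustness:} The gap persists for arbitrary learned dictionaries. It stays polynomial when the inner dimension exceeds the rank $k$ by $k^{1-\epsilon}$, and stays unbounded when the excess is $o(k)$.

\noindent{\bf $\bullet$ Sharp $L_1$ bound:} For the constraint used in the theory of~\cite{aodl}, the cost of factoring is $\Theta(k^{3/2})$ once the inner dimension reaches $3k/2$. The lower bound holds for every inner dimension.

\section{Related Work}

\noindent{\bf Sparse low rank models} come in several forms. If the nonzero entries occupy few rows and few columns~\cite{foucart}, the factors can be confined to the same rows and columns. Our question concerns arbitrary supports. Richard, Obozinski and Vert~\cite{richard} decompose matrices into sparse rank-one terms and note that a dense matrix can need more terms than it has rows. The complexity of fitting factors with prescribed supports is studied in~\cite{le}. With unbounded inner dimension, convex $L_1$ decomposition norms have trivial minimizers~\cite{bach}. The cost in~\cite{aodl} differs from these because it sums the square roots of the sizes of the rank-one terms. A related fractional cost is used for the prefix-sum matrix in~\cite{lin}.

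\noindent{\bf Lower bounds for sparse factorization} are lower bounds for linear circuits of depth two. They go back to Valiant~\cite{valiant} and to Shoup and Smolensky~\cite{shoup}. The closest work to ours is that of Kumar and Volk~\cite{kumar}, who use subspaces without sparse vectors to prove a quadratic bound for a singular matrix when one factor must be invertible. All these models allow $Z=Z\cdot I$, so their bounds cannot exceed the sparsity of $Z$ by more than its dimension. We borrow the use of singularity from~\cite{kumar}, and our Lemma~\ref{lem:rigid} is a parameter count of the kind Valiant used for the rigidity of generic matrices. Lower bounds on fill-in~\cite{lipton} do concern sparse matrices, but only their triangular factors. Sparse bases of a single subspace are the topic of~\cite{coleman,gottlieb}, and the link between generic sparse matrices and neighborhoods in bipartite graphs is classical in that literature. Golovnev, Regev and Weinstein~\cite{golovnev} encode a sparse low rank matrix by a row basis and a column basis. Recovering the matrix from this encoding requires an inversion, and our result shows that no thin product can replace it at comparable size.

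\noindent{\bf Well-conditioned spanning sets} underlie our upper bounds. An Auerbach basis of the column space gives $\|Y\|_1\|W\|_1\le k^2\|Z\|_1$. The order $k^{3/2}$, with inner dimension a large enough multiple of $k$, follows directly from volumetric spanners~\cite{hazan}. We use the volume sampling calculation of~\cite{avron,derezinski} to get explicit constants. For inner dimension exactly $k$ we complete a well-conditioned subset by orthonormal vectors, a device from work on Banach--Mazur distances~\cite{szarek}. Our main contribution on the $L_1$ side is the matching lower bound.

\section{Preliminaries}

\noindent{\bf Notation.} All matrices are real. We write $\|Z\|_0$ for the number of nonzero entries of $Z$, $\|Z\|_1$ for the sum of their absolute values, $\col Z$ for the column space and $Z^+$ for the pseudoinverse. We set $[n]=\{1,\dots,n\}$.

\noindent{\bf Factored codes.} Given dictionaries $L$ and $R$ with $P$ and $Q$ columns (atoms), a factored code of $X$ with \emph{inner dimension} $r$ is a pair $Y\in\R^{P\times r}$, $W\in\R^{r\times Q}$ with $X=LYWR^T$. The columns of $Y$ are denoted by $y_\ell$ and the rows of $W$ by $w_\ell$. Following~\cite{aodl}, $\CoeffMat(r,\kappa)$ is the set of products $YW$ with inner dimension $r$ and $\max\{\|Y\|_1,\|W\|_1\}\le\kappa$. By rescaling each pair $(y_\ell,w_\ell)$ we can always arrange, without changing the product, that
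\begin{equation}\label{eq:balance}
\|Y\|_1=\|W\|_1=\sum_{\ell}\sqrt{\|y_\ell\|_1\|w_\ell\|_1}.
\end{equation}

\noindent{\bf Volumes.} Let $H\subseteq\R^r$ be a subspace of dimension $k$, let $\Pi$ be the orthogonal projection onto $H$, and let $B_1^r$ be the unit $L_1$ ball. Vaaler's theorem~\cite{vaaler} states that $\vol_k(H\cap[-1,1]^r)\ge2^k$. The Blaschke--Santal\'o inequality~\cite{schneider} states that the product of the volumes of a symmetric convex body and its polar is at most the squared volume of the Euclidean unit ball, which is at most $(2\pi e/k)^k$. The polar of $\Pi B_1^r$ in $H$ is $H\cap[-1,1]^r$. Combining the two results, as in~\cite{ball}, gives
\begin{equation}\label{eq:volume}
\vol_k(\Pi B_1^r)\le(\pi e/k)^k.
\end{equation}

\noindent{\bf Derivations.} A derivation of $\R$ is an additive map $\partial:\R\to\R$ with $\partial(ab)=a\,\partial b+b\,\partial a$. Let $(x_e)_{e\in\Lambda}$ be finitely many reals that are algebraically independent over a subfield $\mathbb K$. In characteristic zero, derivations extend to every field extension~\cite[Ch.~VIII, \S5]{lang}. Hence the formal partial derivatives on $\mathbb K(x_e:e\in\Lambda)$ extend to derivations $\partial_e$ of $\R$. For $\theta\in\R^\Lambda$ put $\partial_\theta=\sum_e\theta_e\partial_e$. This derivation vanishes on $\mathbb K$ and satisfies $\partial_\theta x_e=\theta_e$.

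We apply derivations to matrices entrywise. For every fixed matrix $A$, the map $\theta\mapsto\partial_\theta A$ is linear, and $\partial_\theta A$ vanishes wherever $A$ does. Thus the requirement $\partial_\theta A=0$ imposes at most $\|A\|_0$ linear conditions on $\theta$.

\section{Problem formulation and factorization overhead}

\subsection{Problem formulation}

We reserve $k$ for the rank of a code and $r$ for the inner dimension allowed by the model.

\begin{definition}[Factorization overhead]
For integers $r\ge k\ge1$, let
\[
\omega_0(k,r)=\sup_Z\ \inf_{YW=Z}\frac{\|Y\|_0+\|W\|_0}{\|Z\|_0},
\qquad
\omega_1(k,r)=\sup_Z\ \inf_{YW=Z}\frac{\|Y\|_1\|W\|_1}{\|Z\|_1}.
\]
Here $Z$ ranges over matrices of rank $k$ and any size, and the factorizations have inner dimension $r$.
\end{definition}

The first quantity compares the model sizes reported in the experiments of~\cite{aodl}. The second is the least $\kappa^2$ for which $\CoeffMat(r,\kappa)$ contains every matrix of rank $k$ in the unit $L_1$ ball.

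\begin{center}
\fbox{\begin{minipage}{.9\linewidth}
\textbf{Main coding problem:} How fast do $\omega_0(k,r)$ and $\omega_1(k,r)$ grow?

\textbf{Main learning problem:} Can a better choice of dictionaries remove the overhead in the number of coefficients?
\end{minipage}}
\end{center}

\subsection{Overhead upper bounds}

Suppose that $Z$ has rank $k$ and $k+c$ nonzero columns. The classical interpolative decomposition~\cite{cheng} takes $k$ independent columns of $Z$ as $Y$. Then $W$ consists of an identity block, $c$ further columns and zeros, so
\begin{equation}\label{eq:id}
\|Y\|_0+\|W\|_0\le\|Z\|_0+k(c+1).
\end{equation}
Since $k+c\le\|Z\|_0$, this gives $\omega_0(k,r)\le k+1$. For the $L_1$ overhead we prove the following in Section~\ref{sec:upper}.

\begin{theorem}[Upper bound for the $L_1$ overhead]\label{thm:upper}
We have $\omega_1(k,r)\le4k^{8/5}$ for all $r\ge k$, and $\omega_1(k,r)\le3k^{3/2}$ for all $r\ge\lfloor3k/2\rfloor$.
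\end{theorem}

\subsection{Overhead lower bounds}

No increase of the inner dimension improves the exponent $3/2$.

\begin{theorem}[Lower bound for the $L_1$ overhead]\label{thm:l1}
Let $Z$ be the matrix of rank $k$ with entries $\langle x,x'\rangle$, indexed by $x,x'\in\{-1,1\}^k$. Every factorization $Z=YW$, of any inner dimension, satisfies
\[
\|Y\|_1\|W\|_1\ge\frac{k^{3/2}}{73}\,\|Z\|_1.
\]
Consequently $\omega_1(k,r)=\Theta(k^{3/2})$ uniformly over $r\ge\lfloor3k/2\rfloor$.
\end{theorem}

Section~\ref{sec:l1} contains the proof. Our main result concerns the number of coefficients, and it answers the learning problem in the negative.

\begin{theorem}[Lower bound for the number of coefficients]\label{thm:main}
There is an absolute constant $\gamma>0$ with the following property. Let $k\le r<2k$ and put
\[
q=\Big(\frac{k}{r-k+1}\Big)^{1/3}.
\]
There is a distribution on square matrices $X$ with $\rank X=k$ and $\|X\|_0\le3kq$ such that:
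\begin{enumerate}
\item[(a)] For every fixed pair of dictionaries $L,R$, with any numbers of atoms, almost surely every factored code of $X$ with inner dimension $r$ satisfies
\[
\|Y\|_0+\|W\|_0\ge\gamma kq^2.
\]
\item[(b)] For the identity dictionaries, $X$ has a factored code with inner dimension $r$ and at most $6kq^2$ nonzero entries.
\end{enumerate}
In particular, $\omega_0(k,r)\ge\gamma q/3$.
\end{theorem}

We prove this in Section~\ref{sec:main}. For $r=k$, each sample has an unfactored code of rank $k$ with at most $s=3k^{4/3}$ coefficients, namely $Z=X$. Its best factored code has $\Theta(s^{5/4})$ coefficients.

\begin{remark}
Part (a) applies to dictionaries learned from any training set independent of $X$, by conditioning on that set. It also applies to samples $L_*XR_*^T$ for fixed $L_*,R_*$ with linearly independent columns, because one can multiply by their left inverses. So the rank can be arbitrarily small compared with the dimensions of the data. Finally, conditioning on a bound for $\|X\|_F$ and rescaling places the samples in the unit Frobenius ball, as the theory of~\cite{aodl} requires.
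\end{remark}

\noindent{\bf Limitations.} Our bounds concern exact representation in the worst case, and they are consistent with the savings observed on real data in~\cite{aodl}. Theorem~\ref{thm:l1} is a statement about the set $\CoeffMat$. It uses a matrix of size $2^k$ and does not optimize over dictionaries. Theorem~\ref{thm:main} is tight for its distribution, but other matrices may be worse. We do not determine $\omega_0(k,k)$ within the range from $k^{1/3}$ to $k$, nor $\omega_1(k,k)$ within the range from $k^{3/2}$ to $k^{8/5}$.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We use the following form of volume sampling~\cite{avron,derezinski}, which we derive in Appendix~\ref{app:upper}.

\begin{lemma}[Existence of a well-conditioned sample]\label{lem:sample}
Let $x$ be a finitely supported random vector in $\R^k$ with $\E xx^T=I$. Let $p\ge1$ and $t=\min\{p,k\}$. There is a $k\times p$ matrix $G$ of rank $t$, with all columns in the support of $x$, such that $\|G^+\|_F^2\le t/(|p-k|+1)$.
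\end{lemma}

Assume that $\|Z\|_1=1$ and that $Z$ has no zero column. Let $z_j$ be its columns, and let the random vector $x$ equal $z_j/\|z_j\|_1$ with probability $\|z_j\|_1$. Give $\col Z$ the inner product for which $x$ has identity second moment, and denote the associated norm by $|\cdot|$. Every $u\in\col Z$ satisfies $u=\E\langle u,x\rangle x$, and so
\begin{equation}\label{eq:norms}
\|u\|_1\le\E|\langle u,x\rangle|\le|u|.
\end{equation}

Suppose that vectors $y_\ell,y_\ell^*\in\col Z$ satisfy $\|y_\ell\|_1\le1$ and $\sum_\ell\langle y_\ell^*,u\rangle y_\ell=u$ for all $u\in\col Z$. Then $Z=YW$ with $W_{\ell j}=\langle y_\ell^*,z_j\rangle$, and $\|w_\ell\|_1=\E|\langle y_\ell^*,x\rangle|\le|y_\ell^*|$. After the rescaling~\eqref{eq:balance}, both factors have $L_1$ norm at most
\[
\kappa:=\sum_\ell|y_\ell^*|^{1/2}.
\]

Apply Lemma~\ref{lem:sample} in orthonormal coordinates on $\col Z$. Let $y_1,\dots,y_p$ be the columns of $G$ and $y_1^*,\dots,y_p^*$ the rows of $G^+$. By H\"older's inequality,
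\begin{equation}\label{eq:holder}
\sum_{\ell\le p}|y_\ell^*|^{1/2}\le p^{3/4}\Big(\frac{k}{|p-k|+1}\Big)^{1/4}.
\end{equation}
For $p=\lfloor3k/2\rfloor$ we have $GG^+=I$ and $p-k+1\ge k/2$. Hence $\kappa^2\le\sqrt2\,(3k/2)^{3/2}\le3k^{3/2}$.

For inner dimension $k$, the case $k=1$ is immediate, so let $k\ge2$. Put $h=\lfloor k^{4/5}\rfloor$ and $p=k-h$. Now $GG^+$ is the orthogonal projection onto $\col G$. Append an orthonormal basis of the orthogonal complement, with $y_\ell^*=y_\ell$ for these $h$ vectors. They have $L_1$ norm at most $1$ by~\eqref{eq:norms}. By~\eqref{eq:holder}, $\kappa\le k(h+1)^{-1/4}+h\le2k^{4/5}$. Padding with zero terms handles larger inner dimensions. \qed

\section{Proof of Theorem~\ref{thm:l1}}\label{sec:l1}

Let $u_x\in\R^r$ be the rows of $Y$ and $v_x\in\R^r$ the columns of $W$, so that $\langle u_x,v_{x'}\rangle=\langle x,x'\rangle$. Expectations over $x$ and $x'$ refer to independent uniform sign vectors.

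\noindent\textbf{Step 1: Project the factors onto linear maps.}
Let $\mathcal U$ and $\mathcal V$ be the spans of the $u_x$ and of the $v_x$. Let $H$ be the orthogonal complement of $\mathcal U\cap\mathcal V^\perp$ in $\mathcal U$, and $H'$ that of $\mathcal V\cap\mathcal U^\perp$ in $\mathcal V$. The orthogonal projections $\Pi,\Pi'$ onto $H,H'$ satisfy $\langle\Pi u,\Pi'v\rangle=\langle u,v\rangle$ for $u\in\mathcal U$ and $v\in\mathcal V$.

If $\sum_x\lambda_xx=0$, then $\sum_x\lambda_xu_x$ lies in $\mathcal U\cap\mathcal V^\perp$ and is annihilated by $\Pi$. Therefore $\Pi u_x=Ax$ for a linear map $A$ from $\R^k$ onto $H$. Likewise $\Pi'v_x=Bx$ for a linear map $B$ onto $H'$. We have $A^TB=I_k$, so both maps are injective. Put $\alpha=\det(A^TA)^{1/(2k)}$ and $\beta=\det(B^TB)^{1/(2k)}$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give $\alpha\beta\ge1$.

\noindent\textbf{Step 2: Bound each factor by a volume.}
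Let $K=A^{-1}(\Pi B_1^r)\subset\R^k$, and let $\|\cdot\|_K$ be the norm with unit ball $K$. Then $\|x\|_K\le\|u_x\|_1$. By~\eqref{eq:volume}, $\vol K\le(\pi e/(k\alpha))^k$. For $\xi$ uniform on $[-1,1]^k$ and $t_0=2k\alpha/(\pi e)$, it follows that $\Pr[\|\xi\|_K\le t]\le(t/t_0)^k$. Thus
\[
\E\|\xi\|_K\ge\int_0^{t_0}\big(1-(t/t_0)^k\big)\,dt\ge\frac{t_0}{2}.
\]
Rounding each coordinate of $\xi$ independently to a sign with the same mean produces a uniform sign vector. Jensen's inequality therefore gives
\[
\E\|u_x\|_1\ge\E\|x\|_K\ge\E\|\xi\|_K\ge\frac{k\alpha}{\pi e}.
\]
In the same way, $\E\|v_x\|_1\ge k\beta/(\pi e)$.

\noindent\textbf{Step 3: Compare with $Z$.}
Multiplying the two bounds yields $\|Y\|_1\|W\|_1\ge4^kk^2/(\pi e)^2$. On the other hand, $\|Z\|_1=4^k\,\E|\langle x,x'\rangle|\le4^k\sqrt k$. Since $(\pi e)^2<73$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

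The hard matrix contains a sparse invertible submatrix $C$ with independent entries. We show that a short factored code would describe $C^{-1}$, up to an error of low rank, by too few numbers. The proofs of the three lemmas are deferred to Appendix~\ref{app:main}.

\paragraph{The hard distribution}
We first fix a support pattern.

\begin{lemma}[Existence of an expanding pattern]\label{lem:pattern}
There is $n_0$ such that, for $n\ge n_0$ and $\ln^2n\le d\le n$, some set $\Omega\subseteq[n]^2$ contains the diagonal and has the following properties.
\begin{enumerate}
\item[(i)] Each row and each column contains between $0.9d$ and $1.1d$ positions of $\Omega$.
\item[(ii)] If $I,J\subseteq[n]$ are nonempty and $I\times J$ is disjoint from $\Omega$, then
$n-|I|-|J|\ge\min\{n/20,\ d|I|/5,\ d|J|/5\}$.
\end{enumerate}
\end{lemma}

We take $n_0$ large enough that $d\ge20$. Fix such $n,d,\Omega$, integers $c,m\ge1$, and integers $k_1,\dots,k_m$ with
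\[
0.9n\le k_b\le n-c\qquad(b\in[m]).
\]
In particular $c\le n/10$. For each $b$ define the $n\times n$ matrix
\[
X_b=\begin{pmatrix}C_b&G_b\\F_b&F_bC_b^{-1}G_b\end{pmatrix},\qquad C_b\in\R^{k_b\times k_b}.
\]
The entries of $C_b,F_b,G_b$ at positions of $\Omega$ are called \emph{free}, and their other entries are zero. All free entries, over all blocks, are independent and uniform on $[0,1]$. Since $\Omega$ contains the diagonal, $C_b$ is almost surely invertible. Form the block diagonal matrices
\[
X=\bigoplus_bX_b,\qquad C=\bigoplus_bC_b,\qquad
U=\bigoplus_b\begin{pmatrix}C_b\\F_b\end{pmatrix},\qquad
V=\bigoplus_b\begin{pmatrix}C_b&G_b\end{pmatrix}.
\]
Then $X=UC^{-1}V$ has size $N=mn$ and rank $k=\sum_bk_b\ge0.9N$. We call the rows and columns of $X$ occupied by $C$ the \emph{pivot} rows and columns.

For a set $J$ of columns of $U$, let $J_b$ be its part in block $b$, and let $\Gamma(J)$ be the set of rows with a free entry in some column of $J$. Define
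\[
f_b(J)=\min\{c/2,\ d|J_b|/5\},\qquad f(J)=\sum_bf_b(J).
\]
We claim that
\begin{equation}\label{eq:expand}
|\Gamma(J)|-|J|\ge f(J).
\end{equation}
It suffices to check this for a nonempty $J$ inside one block. Let $I$ be the set of rows of that block outside $\Gamma(J)$, and put $g=|\Gamma(J)|-|J|=n-|I|-|J|$. Then $g+|I|=n-|J|\ge c$. If $|I|\le g$, this gives $g\ge c/2$. Otherwise $I$ is nonempty and $g<d|I|/5$, so property (ii) gives $g\ge\min\{n/20,d|J|/5\}\ge f(J)$. This proves~\eqref{eq:expand}.

Now fix dictionaries $L,R$, and let $\mathbb K$ be the countable field generated by their entries. The zero set of a nonzero polynomial is null, so the free entries are almost surely algebraically independent over $\mathbb K$. We assume this from now on. We write $\Lambda$ for the set of free positions and $\partial_\theta$, $\theta\in\R^\Lambda$, for the associated derivations.

\paragraph{A sparse factor has a much sparser preimage}
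By~\eqref{eq:expand}, combining a few columns of $U$ costs on the order of $d$ coefficients per column, and combining many costs on the order of $c$. The next lemma makes this precise for an arbitrary dictionary. It also tolerates $\sigma$ extra inner dimensions, which can spoil only $O(\sigma)$ blocks.

\begin{lemma}[Sparse preimages]\label{lem:preimage}
Let $Y$ have $k+\sigma$ columns, and suppose that $\col U\subseteq\col(LY)$. There is a matrix $A\in\R^{k\times(k+\sigma)}$ with
\[
\|A\|_0\le\frac{10\|Y\|_0}{d},\qquad
\rank(LY-UA)\le4\sigma n+\frac{8\|Y\|_0}{c}.
\]
\end{lemma}

The construction is symmetric under transposition, so the same statement holds with $V^T$ and $R$ in place of $U$ and $L$.

\paragraph{The inverse has no short description}
The second ingredient counts the free entries of $C$.

\begin{lemma}[Rigidity of the inverse]\label{lem:rigid}
If $\rank(C^{-1}-AB)\le N/10$, then $\|A\|_0+\|B\|_0\ge Nd/2$.
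\end{lemma}

\paragraph{Combining the lemmas}
We first prove the bound for general parameters.

\begin{proposition}[Lower bound for the block construction]\label{prop:blocks}
If $0\le\sigma\le m/160$, then almost surely every factored code $X=LYWR^T$ of inner dimension $k+\sigma$ satisfies
\[
\|Y\|_0+\|W\|_0\ge\frac{N}{160}\min\{c,d^2\}.
\]
\end{proposition}

\begin{proof}
Put $S=\|Y\|_0+\|W\|_0$. We may assume that $S\le Nc/160$. We have $\col U=\col X\subseteq\col(LY)$, and similarly for the transposes. Two applications of Lemma~\ref{lem:preimage} give
\[
LY=UA+E_1,\qquad WR^T=BV+E_2,
\]
where $\|A\|_0+\|B\|_0\le10S/d$ and
\[
\rank E_1+\rank E_2\le8\sigma n+8S/c\le N/10.
\]
Restrict the identity $X=(LY)(WR^T)$ to the pivot rows and columns. This gives $C=(CA+E_1')(BC+E_2')$, where $E_i'$ is a submatrix of $E_i$. Therefore
\[
C^{-1}=(A+C^{-1}E_1')(B+E_2'C^{-1}),
\]
and so $\rank(C^{-1}-AB)\le N/10$. Lemma~\ref{lem:rigid} yields $10S/d\ge Nd/2$, that is, $S\ge Nd^2/20$.
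\end{proof}

For a single block of rank $n-c$ with $d\le c\le d^2$, this matches~\eqref{eq:id} up to a constant. On these matrices the interpolative decomposition is thus optimal among all rank factorizations.

\paragraph{Choice of parameters}
Given $k\le r<2k$, put $\sigma=r-k$, $m=\max\{1,160\sigma\}$ and $u=k/m$. Then $q^3/160\le u\le q^3$. Let $u_0$ be a large absolute constant.

If $u<u_0$, take $X=I_k$. Any factored code has $\|Y\|_0\ge k$, and $1\le q^3\le160u_0$, so the theorem holds for small enough $\gamma$.

If $u\ge u_0$, set
\[
d=u^{1/3},\qquad c=\lfloor u^{2/3}\rfloor,\qquad n=\lceil u\rceil+c,
\]
and choose $k_b\in\{\lfloor u\rfloor,\lceil u\rceil\}$ with sum $k$. For large enough $u_0$ all requirements of the construction hold, and
\[
\|X\|_0\le m\big(1.1nd+(c+1)^2\big)\le3mu^{4/3}=3ku^{1/3}\le3kq.
\]
Proposition~\ref{prop:blocks} gives the lower bound $Nc/160\ge ku^{2/3}/320\ge\gamma kq^2$, which is part (a). Applying~\eqref{eq:id} to each block gives a factorization with at most $3kq+k(c+2)\le6kq^2$ nonzero entries, which is part (b). \qed

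\section{Conclusion}

We showed that a sparse low rank coding matrix can be much more expensive to store as a thin product than as a list of its entries. The number of coefficients can grow by a factor of order $k^{1/3}$, and no learned dictionaries prevent this. In the $L_1$ formulation the worst-case factor is of order exactly $k^{3/2}$ once the inner dimension is at least $3k/2$. A factored code is therefore a stronger modeling assumption than sparsity and low rank together. It remains open whether $\omega_0(k,2k)$ is bounded, and whether a similar gap in the number of coefficients holds at a fixed positive reconstruction error.

\appendices

\section{Deferred proof for Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:sample}}

Let the columns of $G$ be $p$ independent copies of $x$. Let $e_j$ be the sum of the squares of the $j\times j$ minors of $G$, with $e_0=1$. This is also the $j$th elementary symmetric function of the squared singular values. Expanding a squared minor and using $\E xx^T=I$ shows that its expectation is $j!$. Hence
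\[
\E e_j=j!\binom kj\binom pj,\qquad
\frac{\E e_{t-1}}{\E e_t}=\frac{t}{(k-t+1)(p-t+1)}=\frac{t}{|p-k|+1}.
\]
Since $e_{t-1}\ge0$, some outcome has $e_t>0$ and $e_{t-1}/e_t$ at most this ratio. For that outcome $G$ has rank $t$ and $\|G^+\|_F^2=e_{t-1}/e_t$. \qed

\section{Deferred proofs for Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:pattern}}

Include each position independently with probability $d/n$. Each of the following three events has probability $1-o(1)$, uniformly in $d\ge\ln^2n$.

First, every row and column contains between $0.9d$ and $1.05d$ positions. This follows from the Chernoff bound and a union bound.

Second, every set of $j\le n/d$ columns has positions in at least $dj/4$ rows, and the same holds with rows and columns exchanged. Indeed, the number of such rows is binomial with mean $n(1-(1-d/n)^j)\ge dj/2$. The total failure probability is therefore at most $2\sum_{j\ge1}n^je^{-dj/16}$.

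Third, every rectangle $I\times J$ with $|I|,|J|\ge n/20$ contains a position. Here the failure probability is at most $4^ne^{-nd/400}$.

Fix an outcome in all three events and add the diagonal. Since $d\ge20$, property (i) holds. For (ii), assume by symmetry that $|J|\le|I|$. If $|J|\le n/d$, the second event gives
\[
n-|I|-|J|\ge d|J|/4-|J|\ge d|J|/5.
\]
Otherwise, apply the second event to $\lfloor n/d\rfloor\ge n/(2d)$ columns of $J$ to get $n-|I|\ge n/8$. The third event gives $|J|<n/20$. Hence $n-|I|-|J|\ge n/20$. \qed

\subsection{Proof of Lemma~\ref{lem:preimage}}

Call an index $\ell$ \emph{light} if $\|y_\ell\|_0<c/8$, and \emph{heavy} otherwise. At most $8\|Y\|_0/c$ indices are heavy.

\noindent\textbf{Step 1: Fix the extra directions.}
The quotient $\col(LY)/\col U$ has dimension at most $\sigma$. Choose a set $T$ of at most $\sigma$ light indices such that the vectors $Ly_\ell$, $\ell\in T$, form a basis, modulo $\col U$, of the span of all light $Ly_\ell$. Let $\mathcal V\subseteq\R^N$ be the span of the chosen vectors. For every light $\ell$ we can write
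\begin{equation}\label{eq:split}
Ly_\ell=Ua_\ell+v_\ell,\qquad a_\ell\in\R^k,\quad v_\ell\in\mathcal V.
\end{equation}
Define
\[
\Theta=\{\theta\in\R^\Lambda:\partial_\theta y_\ell=0\text{ for all }\ell\in T\},\qquad\mathcal N=\Theta^\perp.
\]
For $\theta\in\Theta$, the derivation $\partial_\theta$ annihilates the chosen basis of $\mathcal V$, and so maps $\mathcal V$ into itself. The vectors $y_\ell$ with $\ell\in T$ are nonzero, so both $\dim\mathcal V$ and $\dim\mathcal N$ are at most $\sum_{\ell\in T}\|y_\ell\|_0\le\sigma c/8$.

For a set $I$ of rows, let $\mathcal V_I$ and $\mathcal N_I$ consist of the elements of $\mathcal V$ and $\mathcal N$ supported in the rows of $I$. Put $t(I)=\dim\mathcal V_I+\dim\mathcal N_I$. Then $t(\emptyset)=0$ and $t(I)\le\sigma c/4$.

\noindent\textbf{Step 2: Choose an exceptional set of columns.}
Let $J_0$ minimize
\[
\Phi(J)=|\Gamma(J)|-|J|-t(\Gamma(J))-\tfrac12f(J)
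\]
over all sets of columns of $U$. By~\eqref{eq:expand}, $0=\Phi(\emptyset)\ge\Phi(J_0)\ge f(J_0)/2-\sigma c/4$. Thus
\begin{equation}\label{eq:small}
f(J_0)\le\sigma c/2.
\end{equation}

\noindent\textbf{Step 3: Bound the support of each preimage.}
Fix a light index and drop it from the notation in~\eqref{eq:split}. Put $J=J_0\cup\supp a$. We claim that
\begin{equation}\label{eq:increment}
f(J)-f(J_0)\le2\|y\|_0.
\end{equation}
Let $I_0=\Gamma(J_0)$, $I=\Gamma(J)$ and $D=I\setminus I_0$. Let $\Pi$ be the projection of $\R^N$ that sets the coordinates in $I_0$ to zero, and regard $\R^D$ as a coordinate subspace of $\R^N$. Consider the linear map
\[
\varphi:\R^\Lambda\to\R^D,\qquad\varphi(\theta)=\Pi\big((\partial_\theta U)a\big).
\]
We estimate $\dim\varphi(\Theta)$ from both sides.

The $i$th coordinate of $\varphi(\theta)$ involves only the positions in row $i$. Each row $i\in D$ has a free position $(i,j)$ with $a_j\ne0$. Hence $\varphi$ is onto, and its adjoint $\varphi^*$ is injective with image supported in the rows of $D$. If $z\in\R^D$ is orthogonal to $\varphi(\Theta)$, then $\varphi^*z\in\mathcal N_D$. Since $\mathcal N_D\oplus\mathcal N_{I_0}\subseteq\mathcal N_I$, we obtain
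\begin{equation}\label{eq:below}
\dim\varphi(\Theta)\ge|D|-(\dim\mathcal N_I-\dim\mathcal N_{I_0}).
\end{equation}

For the other direction, apply $\partial_\theta$ to~\eqref{eq:split}, with $\theta\in\Theta$:
\[
\varphi(\theta)=\Pi L\,\partial_\theta y-\Pi U\,\partial_\theta a-\Pi\,\partial_\theta v.
\]
Let $\mathcal E$ be the span of the columns of $\Pi L$ indexed by $\supp y$ and the columns of $\Pi U$ indexed by $J$. The first two terms lie in $\mathcal E$. The columns of $\Pi U$ indexed by $J_0$ vanish, so $\dim\mathcal E\le\|y\|_0+|J|-|J_0|$. The last term lies in $\Pi\mathcal V$. Therefore $\varphi(\Theta)\cap\Pi\mathcal V$ has codimension at most $\dim\mathcal E$ in $\varphi(\Theta)$. This intersection is contained in $\R^D\cap\Pi\mathcal V=\Pi\mathcal V_I$, whose dimension is $\dim\mathcal V_I-\dim\mathcal V_{I_0}$. Thus
\begin{equation}\label{eq:above}
\dim\varphi(\Theta)\le\|y\|_0+|J|-|J_0|+\dim\mathcal V_I-\dim\mathcal V_{I_0}.
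\end{equation}

Combining~\eqref{eq:below} and~\eqref{eq:above} gives
\begin{align*}
\|y\|_0&\ge(|I|-|I_0|)-(|J|-|J_0|)-(t(I)-t(I_0))\\
&=\Phi(J)-\Phi(J_0)+\tfrac12\big(f(J)-f(J_0)\big).
\end{align*}
Since $J_0$ minimizes $\Phi$, this proves~\eqref{eq:increment}.

\noindent\textbf{Step 4: Remove the exceptional columns.}
Call a block $b$ \emph{bad} if $f_b(J_0)>c/4$, and \emph{good} otherwise. By~\eqref{eq:small}, at most $2\sigma$ blocks are bad. Let $H$ be the union of $J_0$ and all columns of $U$ in bad blocks. In a good block $f_b(J_0)=d|(J_0)_b|/5$, so
\[
|H|\le2\sigma n+5f(J_0)/d\le3\sigma n.
\]

Consider a light index, with $J$ as in Step 3. Each difference $f_b(J)-f_b(J_0)$ is nonnegative, and by~\eqref{eq:increment} their sum is less than $c/4$. In a good block we therefore have $f_b(J)<c/2$, and the difference equals $d|(J\setminus J_0)_b|/5$. Summing over good blocks and using~\eqref{eq:increment} again yields
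\[
|\supp a\setminus H|\le10\|y\|_0/d.
\]

For light $\ell$, let the $\ell$th column of $A$ be $a_\ell$ with its coordinates in $H$ set to zero. For heavy $\ell$, let it be zero. Then $\|A\|_0\le10\|Y\|_0/d$. The light columns of $LY-UA$ lie in the span of $\mathcal V$ and the columns of $U$ indexed by $H$. This span has dimension at most $\sigma+3\sigma n\le4\sigma n$. The heavy columns add at most $8\|Y\|_0/c$ to the rank. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}

Put $\Delta=C^{-1}-AB$. The subspaces $\mathcal P=C^{-T}\ker\Delta^T$ and $\mathcal Q=C^{-1}\ker\Delta$ of $\R^k$ have dimension at least $k-N/10\ge0.8N$. Choose a set $I$ of pivot rows and a set $J$ of pivot columns such that the coordinate projections $\mathcal P\to\R^I$ and $\mathcal Q\to\R^J$ are bijective. Then $|I|,|J|\ge0.8N$. Apply property (i) of Lemma~\ref{lem:pattern} to the rows in $I$ and to the columns of $X$ outside $J$. It shows that the number of free positions in $I\times J$ is at least
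\[
0.9d\cdot0.8N-1.1d\cdot0.2N=Nd/2.
\]

Suppose that $\|A\|_0+\|B\|_0<Nd/2$. Then some nonzero $\theta$ supported on these positions satisfies $\partial_\theta A=0$ and $\partial_\theta B=0$. For this $\theta$,
\[
\partial_\theta\Delta=-C^{-1}(\partial_\theta C)C^{-1}.
\]
If $u^T\Delta=0$ and $\Delta v=0$, applying $\partial_\theta$ to $u^T\Delta v=0$ gives $u^T(\partial_\theta\Delta)v=0$. Hence the bilinear form with matrix $\partial_\theta C$ vanishes on $\mathcal P\times\mathcal Q$. This matrix is supported on $I\times J$, and $\mathcal P$ and $\mathcal Q$ project onto $\R^I$ and $\R^J$, so $\partial_\theta C=0$. Its entries include all the nonzero coordinates of $\theta$, which is a contradiction. \qed

\end{document}
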